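# THE SIZE OF A LINEAR PROGRAM FOR ALL THE GITTINS INDICES

Claude

*Autonomous unpublished manuscript*

We ask how many inequalities a single linear program needs in order to describe all the Gittins indices of a $K$ state project as functions of the rewards. We show that the worst case is of order $K^2$. If a small error $\epsilon$ is allowed, the discount factor is fixed, the rewards lie in $[0,1]$ and there are $O(K)$ possible transitions, then the worst case is $K\min\{K,\epsilon^{-2/3}\}$, up to powers of $\log K$.

**1. Introduction.** A project in the multi-armed bandit problem is a Markov chain $x(t)$ on $S=\{1,\dots,K\}$, with transition matrix $P=(p_{ij})$, which pays $r_i$ when it is operated in state $i$. Rewards are discounted by a factor $\alpha\in(0,1)$. Gittins and Jones (1974) proved that it is optimal always to operate a project whose current state has the largest index. We write the index as

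$$G_k(r)=\sup_{\tau\ge1}\frac{E_k\sum_{t<\tau}\alpha^t r_{x(t)}}{E_k\sum_{t<\tau}\alpha^t},\tag{1}$$

where $\tau$ is a stopping time, possibly infinite, and $E_k$ denotes expectation given $x(0)=k$.

Chen and Katehakis (1986) obtain each $M(k)=G_k/(1-\alpha)$ from a linear program with about $2K$ inequalities. They close by observing that the $K$ programs can be placed side by side to form one program of quadratic size. Any two of its blocks differ in only two constraints. It is therefore natural to ask whether the blocks can be made to share their inequalities.

To state the question, fix $P$, $\alpha$ and $\epsilon\ge0$. An *$\epsilon$-program* is a system of linear equations and inequalities in $r\in\mathbb R^K$, $z\in\mathbb R^K$ and any number of auxiliary variables, such that:

(i) for every $r\in[0,1]^K$ there is a solution with $z=G(r)$;

(ii) every solution satisfies $z_k\ge G_k(r)-\epsilon$ for all $k$.

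The coefficients may depend on $P$, $\alpha$ and $\epsilon$ in any way. The *size* is the number of inequalities, sign constraints included. If $\epsilon=0$ the program is *exact*, and minimizing any positively weighted sum of the $z_k$ for a given $r\in[0,1]^K$ yields all the indices. Since $r$ enters linearly, an $\epsilon$-program can also be used when the rewards are decision variables and the indices are to be kept below given levels. The grouped program of Chen and Katehakis is exact and has size at most $2K^2$.

In §2 we show that its order of growth cannot be improved. Exact programs need $\lfloor K^2/4\rfloor$ inequalities for some deterministic projects, and $\Omega(K^2)$ for the transition structure of the truncated Bernoulli bandit. In §3 we show that sharing becomes possible when an error is allowed. For fixed $\alpha$, every project with $D$ positive transition probabilities has an $\epsilon$-program of size $D\epsilon^{-2/3}$, up to powers of $\log(K/\epsilon)$. A second lower bound in §2 shows that the exponent $2/3$ is best possible.

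Later work on the indices, e.g., Kallenberg (1986), Katehakis and Veinott (1987) and Niño-Mora (2007), has concerned their computation for given rewards. The region of achievable performance, which is a different polyhedron, was described by Bertsimas and Niño-Mora (1996); Bertsimas *et al.* (1995) gave a formulation of quadratic size for average cost branching bandits. We know of no earlier superlinear lower bound for the present problem, and of no earlier $\epsilon$-program of subquadratic size.

Our lower bounds start from the methods of Yannakakis (1991); see Fiorini *et al.* (2013) for fooling sets, Friesen *et al.* (2015) for fooling sets quadratic in the rank, and Braun *et al.* (2015) for approximate formulations. The construction uses the merging network of Batcher (1968), linearized in the manner of Goemans (2015), the coin tossing trees of Knuth and Yao (1976), and hashed sums like those of Cormode and Muthukrishnan (2005). Its variables represent the distribution of the prevailing charge of Weber (1992). The exponent corresponds to the rate $n^{-3/2}$ for the widths, in the uniform norm, of functions with integrable second derivative (Gluskin 1974).

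**2. Lower bounds.** For real $\lambda$ let $y(\lambda)$ be the unique solution of

$$y_i=\max\{0,\psi_i\},\qquad \psi_i=(1-\alpha)(r_i-\lambda)+\alpha\sum_jp_{ij}y_j .\tag{2}$$

The first lemma records known facts in this normalization; see Whittle (1982) and Chen and Katehakis (1986).

LEMMA 1. a. *$y_i(\lambda)$ is convex and nonincreasing, and $\psi_i(\lambda)$ is strictly decreasing with root $G_i(r)$.*

b. *$G_k(r)\le\lambda$ if and only if there is $y\ge0$ with $y_k=0$ and $y_i\ge(1-\alpha)(r_i-\lambda)+\alpha\sum_jp_{ij}y_j$ for all $i$.*

For $F\subseteq S$ define $u^F\in[0,1]^K$ and $r^F$ by

$$u^F_i=1_F(i)\Big(1-\alpha+\alpha\sum_jp_{ij}u^F_j\Big),\qquad r^F=\alpha\mathbf 1+(I-\alpha P)u^F.\tag{3}$$

Thus $r^F_i=1$ on $F$, and $0\le r^F_i\le\alpha$ off $F$. For $k\in C\subseteq S$ let $\tau$ be the exit time from $C$, and define the linear form

$$\Delta_{k,C}(r,z)=E_k\sum_{t<\tau}\alpha^t(z_k-r_{x(t)}).$$

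LEMMA 2. a. *Every solution of an $\epsilon$-program satisfies $\Delta_{k,C}\ge-\epsilon/(1-\alpha)$.*

b. *At the point $(r^F,G(r^F))$,*

$$\Delta_{k,C}=E_k\sum_{t<\tau}\alpha^t(1-r^F_{x(t)})\ \text{ if }k\in F,\qquad \Delta_{k,C}=E_k\,\alpha^\tau u^F_{x(\tau)}\ \text{ if }k\notin F .$$

PROOF. a. This follows from (1) and (ii).

b. If $k\in F$, then $r^F_k=1$ is the largest reward and $G_k=1$. If $k\notin F$, then $u_k^F=0$, and (3) gives by telescoping

$$E_k\sum_{t<\tau}\alpha^t(\alpha-r^F_{x(t)})=E_k\,\alpha^\tau u^F_{x(\tau)}$$

for every stopping time. The right side is nonnegative and vanishes for $\tau=\infty$. Hence $G_k=\alpha$. ∎

LEMMA 3. *Let $S_0,S_1$ be disjoint sets of states. Suppose that, apart from self-loops, no transition leads from $S_0\cup S_1$ into $S_0$, and every transition within $S_1$ increases the number of the state. For $k\in S_0$ let $R(k)$ be the set of states reachable from $k$ by a path whose remaining states lie in $S_1$, excluding $k$ itself. Then every exact program has size at least $\sum_{k\in S_0}|R(k)|$.*

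PROOF. For $k\in S_0$ and $j\in R(k)$ put

$$C_{kj}=\{k\}\cup\{i\in R(k):i\le j\},\qquad F_{kj}=C_{kj}\setminus\{j\}.$$

Choose a solution $w_{kj}$ lying over $(r^F,G(r^F))$ for $F=F_{kj}$. The solutions with $\Delta_{k,C_{kj}}=0$ form a face $\Phi_{kj}$ of the feasible polyhedron. It is nonempty, as the choice $F=S$ shows. Lemma 2(b) gives three facts.

First, $w_{kj}\notin\Phi_{kj}$, because the chain can reach $j\notin F_{kj}$ without leaving $C_{kj}$.

Second, $w_{kj'}\in\Phi_{kj}$ if $j'>j$, because then $C_{kj}\subseteq F_{kj'}$.

Third, $w_{k'j'}\in\Phi_{kj}$ if $k'\ne k$ and $j'\le j$. Indeed $k\notin F_{k'j'}$, and the chain leaves $C_{kj}$ either for a state outside $S_0\cup S_1$ or for a state of $S_1$ greater than $j$. Neither lies in $F_{k'j'}$.

By the first fact, some inequality of the program is tight on $\Phi_{kj}$ and slack at $w_{kj}$. By the other two, for any two distinct pairs the point of one lies in the face of the other. Hence these inequalities are all distinct. ∎

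When $\epsilon>0$ there are no such faces, and we use the following estimate instead.

LEMMA 4. *Let $a\ge1$, $b\ge4$ and $\gamma=1/(60\sqrt b)$. Suppose that*

$$\gamma+s_k(c-c')^++(1-s_k)(c'-c)^+=\sum_{i=1}^RA_i(k,c)B_i(s,c')\tag{4}$$

*for all $1\le k\le a$, $s\in\{0,1\}^a$ and $c,c'\in\{0,\dots,b\}$, where $A_i,B_i\ge0$. Then $R\ge ab/(64\ln Q)$, where $Q=120ab^3$.*

PROOF. We may assume that $R\le ab$ and that no $B_i$ vanishes identically. Let $\mu_i(c')$ be the mean of $B_i(s,c')$ over uniform $s$. Call $(i,c')$ *peaked* if $\max_sB_i(s,c')>Q\mu_i(c')$. Call it *$k$-biased* if it is not peaked, $\mu_i(c')>0$, and one of the two conditional means of $B_i(s,c')$ given $s_k$ is at most $\mu_i(c')/2$.

A pair is $k$-biased for at most $8\ln Q$ values of $k$. To see this, consider the distribution of $s$ with density $B_i(s,c')/\mu_i(c')\le Q$. Its relative entropy with respect to the uniform distribution is at most $\ln Q$, and at least the sum of the relative entropies of its coordinates. By Pinsker's inequality each biased coordinate contributes at least $1/8$.

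For given $k$ write $\mu_i=\mu_i'+\mu_i''$, where $\mu_i'$ is the restriction of $\mu_i$ to the $k$-biased values of $c'$. Put $\omega_{ik}=\|\mu_i'\|^2/\|\mu_i\|^2$, the norm being Euclidean. Then $\sum_k\omega_{ik}\le8\ln Q$, so we can fix $k$ with

$$\omega:=\sum_i\omega_{ik}\le 8R\ln Q/a .$$

It suffices to show that $\omega>b/8$.

Let $A_i$ denote the vector $A_i(k,\cdot)$, and put $Z=\sum_iA_i\mu_i''^{\,T}$. In each entry of $Z$ the peaked pairs contribute at most $R(b+\gamma)/Q\le\gamma$. The other pairs contribute at most $2\gamma$, as we see by averaging (4) conditionally on the value of $s_k$ that makes its left side equal to $\gamma$. Hence the Frobenius norm satisfies $\|Z\|_2\le3\gamma(b+1)$.

Let $J=\{i:\omega_{ik}>1/2\}$, so that $|J|\le2\omega$, and put $Y=\sum_{i\notin J}A_i\mu_i'^{\,T}$. For $i\notin J$ we have $\|\mu_i'\|\le\sqrt{2\omega_{ik}}\,\|\mu_i''\|$. Writing $\|\cdot\|_*$ for the sum of the singular values, we obtain

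$$\|Y\|_*\le\sqrt{2\omega}\Big(\sum_i\|A_i\|^2\|\mu_i''\|^2\Big)^{1/2}\le\sqrt{2\omega}\,\|Z\|_2 .$$

The last step holds because the summands of $Z$ are nonnegative matrices. Also $\|Z\|_*\le\sqrt{b+1}\,\|Z\|_2$.

Averaging (4) over $s$ shows that the matrix $\gamma+|c-c'|/2$ is the sum of $Y+Z$ and a matrix of rank at most $2\omega$. Take second differences in $c$, an operation of norm at most 4, and keep the columns $1\le c'\le b-1$. This turns $\gamma+|c-c'|/2$ into the identity matrix of order $b-1$. The image of $Y+Z$ therefore has at least $b-1-2\omega$ singular values that are at least 1, and

$$b-1-2\omega\le12\gamma(b+1)\big(\sqrt{2\omega}+\sqrt{b+1}\big).$$

If $\omega\le b/8$, the left side is at least $b/2$ and the right side is at most $25\gamma b^{3/2}<b/2$, a contradiction. ∎

By a *Bernoulli project* we mean one with states $(i,j)$, $i,j\ge0$, $i+j\le n$, in which $(i,j)$ moves to each of $(i+1,j)$ and $(i,j+1)$ with positive probability, except that the states with $i+j=n$ are absorbing. As always, the rewards are variables.

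THEOREM 1. *Let $0<\alpha<1$.*

a. *For every $K\ge2$ there is a deterministic project for which every exact program has size at least $\lfloor K^2/4\rfloor$.*

b. *Every exact program for a Bernoulli project with $K$ states has size $\Omega(K^2)$.*

c. *There are absolute constants $c_0>0$ and $K_0$ with the following property. If $K\ge K_0$ and $0<\epsilon\le\alpha^2(1-\alpha)/480$, then some project with $K$ states and at most $2K$ possible transitions admits no $\epsilon$-program of size less than*

$$\frac{c_0K}{\log K}\,\min\Big\{K,\Big(\frac{\alpha^2(1-\alpha)}{\epsilon}\Big)^{2/3}\Big\}.$$

PROOF. a. Let $S_1$ be a path of $\lceil K/2\rceil$ states whose last state is absorbing. Let all the other states lead to the first state of the path, and take them as $S_0$ in Lemma 3.

b. Let $S_0$ consist of the states with $i\equiv j\equiv0\pmod 3$, and $S_1$ of those with $i\equiv1$ or $j\equiv1$. Number the states in order of $i+j$. The hypotheses of Lemma 3 hold. For $(i,j)\in S_0$ the set $R(i,j)$ contains every state $(i',j')$ with $i'\equiv1$, $i'>i$ and $j'>j$. Thus $\Omega(n^2)$ states of $S_0$ have $|R|=\Omega(n^2)$, while $K=O(n^2)$.

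c. Let $b$ be the integer part of $\min\{K/2,(\alpha^2(1-\alpha)/(60\epsilon))^{2/3}\}$. Then $b\ge4$ if $K\ge8$. Take $a=K-b-1$ sources, one hub and $b$ absorbing targets. Each source moves to the hub, and the hub moves to a uniformly chosen target.

Let $C$ consist of source $k$, the hub and the first $c$ targets. Let $F$ consist of the sources $l$ with $s_l=1$, the hub and the first $c'$ targets. By Lemma 2(b), the value of $\gamma+b\Delta_{k,C}/\alpha^2$ at $(r^F,G(r^F))$ is the left side of (4).

By Lemma 2(a) and the choice of $b$, this affine form is nonnegative on all solutions. By Farkas' lemma it is, on the solutions, a nonnegative combination of the constant 1 and the slacks of the inequalities. Evaluating at one solution for each $F$ gives (4), with $R$ equal to the size plus one. Lemma 4 completes the proof. ∎

**3. Linear programming formulation.** In this section we first write a large system whose solutions contain approximate solutions of Lemma 1(b) for all $\lambda\in[0,1]$ at once. We then keep its equations and replace its sign constraints by far fewer sums of them. We begin with the second step. All implied constants are absolute.

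Let $L$ be a positive multiple of 3 and $N=2^L$. An *array of level* $\ell\le L$ is a vector of variables $\beta_v$ indexed by the binary words $v$ of length $\ell$. It is *admissible* if

$$\beta\ge0,\qquad\sum_v\beta_v\le C_02^{-\ell},\tag{5}$$

where $C_0$ is a sufficiently large constant. A *family* is a set of equations

$$\sum_ec_e\,\beta^e_{\varphi_e(v)}=0,\qquad v\in\{0,1\}^\ell,\tag{6}$$

with $O(1)$ terms and coefficients of size $O(1)$. Here each $\varphi_e$ complements the letters in a fixed set of positions, inserts at most one fixed letter at a fixed position, and appends at most one fixed letter.

We consider systems consisting of (5) for each array, some families, and some *scalar constraints*. The latter involve only arrays of level 0 and the variables $r,z$. An *$\eta$-solution* satisfies the scalar constraints, satisfies each equation (6) within $\eta$, and has $0\le\beta_v\le C_02^{-|v|}$ for all entries. We always take $\eta\ge1/N$.

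LEMMA 5. *Suppose that there are $n$ arrays and families in all. The constraints (5) can be replaced by $O(nLN^{2/3})$ of their consequences, in such a way that every solution of the new system yields an $\eta$-solution of the old one with the same $r$ and $z$, where $\eta=O(L\log(nN)/N)$.*

PROOF. Put $d=2L/3$ and $q=2^{L/3}$. For arrays of level at most $d+1$ we keep (5). For an array of level $\ell\ge d$ write its words as $xo$, with a *head* $x$ of length $d$ and a *tail* $o$. Put $\beta(x)=\sum_o\beta_{xo}$ and require

$$\beta(x)\ge0,\qquad\sum_x\beta(x)\le C_02^{-\ell}.$$

So far we have $O(q^2)$ inequalities for each array.

For a map $g$ on the heads define

$$\beta[g;xo]=\sum_{x':\,g(x')=g(x)}\beta_{x'o}.$$

To *impose* $g$ is to require that all these sums be nonnegative. This takes one inequality for each value of $g$ and each tail. If $g'$ is imposed and $g$ is a function of $g'$, then

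$$0\le\beta[g;xo]-\beta[g';xo]\le\sum_{x'\ne x,\ g(x')=g(x)}\beta(x').\tag{7}$$

Indeed, the difference is a sum of imposed sums with tail $o$. Adding the corresponding sums for all other tails can only increase it. The result is a sum of some of the nonnegative terms on the right.

Call a list of $m_\ell=2^{L-\ell}$ maps *good* if any two distinct heads have the same image under at most $\Lambda$ of them. Averaged over a good list, the right side of (7) is at most

$$\frac{\Lambda}{m_\ell}\,C_02^{-\ell}=\frac{C_0\Lambda}{N}.\tag{8}$$

Since $m_\ell\le q$, a list of independent uniformly random maps into $\{0,1\}^{L/3}$ fails to be good with probability at most $q^4/\Lambda!$. We shall use $O(nL)$ such lists. With a suitable $\Lambda=O(\log(nN))$, the random choices can therefore be fixed so that all of them are good.

For each array of level $\ell\ge d$ choose such a list $(g_\theta)$, impose its members, and let $\hat\beta_v$ be the average of $\beta[g_\theta;v]$ over $\theta$. For lower levels put $\hat\beta=\beta$. Then $0\le\hat\beta_v\le C_02^{-\ell}$, and the scalar constraints are unaffected. It remains to arrange that $\hat\beta$ satisfies (6) within $\eta$.

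If $\ell<d$ in (6), only arrays of level at most $d+1$ occur. For those of level $d$ or $d+1$ the identity map is imposed, so $|\hat\beta_v-\beta_v|\le C_0\Lambda/N$ by (7) and (8). This settles such families.

Let $\ell\ge d$, and split the family in two according to the $d$th letter of $v$. In either part, the head of $\varphi_e(v)$ is an injective function $\rho_e(w)$ of the first $d-1$ letters $w$ of $v$. Its tail depends only on the last $\ell-d$ letters of $v$.

Choose $m_\ell$ independent random maps $f_\theta:\{0,1\}^{d-1}\to\{0,1\}^{L/3}$. Let $f^e_\theta$ equal $f_\theta\circ\rho_e^{-1}$ on the image of $\rho_e$, and give it independent random values on the other heads. Let $g^{*e}_\theta$ record both $f^e_\theta$ and membership in that image. Then

$$\sum_ec_e\,\beta^e[g^{*e}_\theta;\varphi_e(v)]=0,\tag{9}$$

because the left side is the sum of the equations (6) over those $w'$ for which $f_\theta(w')=f_\theta(w)$, the other letters being fixed.

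Now fix $e$. The level of $\beta^e$ lies between $\ell$ and $\ell+2$. Repeat its list $(g_\theta)$, at most four times, so that it has length $m_\ell$. For $0\le i\le L/3$ let $g_\theta^{(i)}$ take its first $i$ letters from $f^e_\theta$ and its other letters from $g_\theta$. For each $i$ these maps form at most four lists of independent uniformly random maps, and we include them among the lists required to be good.

Impose on $\beta^e$ each pair $(g_\theta^{(i)},g_\theta^{(i+1)})$, and also $g^{*e}_\theta$. Each of these maps has at most $2q$ values. Apply (7) and (8) to compare each pair with both of its components, and to compare $g_\theta^{*e}$ with $g_\theta^{(L/3)}=f^e_\theta$. It follows that $\hat\beta^e_{\varphi_e(v)}$ differs from the average of $\beta^e[g^{*e}_\theta;\varphi_e(v)]$ by $O(L\Lambda/N)$. Together with (9), this gives the required accuracy.

Finally, each of the $O(nL)$ imposed lists costs $O(m_\ell\,q\,2^{\ell-d})=O(q^2)$ inequalities. ∎

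We use arrays to represent functions on $[0,1)$, ignoring finite sets of points. Let $I_v$ be the interval of numbers whose binary expansion begins with $v$. The mean and the Haar coefficients of $f$ are

$$\bar f=\int_0^1f,\qquad h_v(f)=\int_{I_{v0}}f-\int_{I_{v1}}f .$$

A *function variable* consists of $\bar f$ and the $h_v(f)$ with $|v|<L$. The coefficients of each level are written as the difference of two arrays of that level, and $\bar f$ as the difference of two arrays of level 0. These numbers determine a step function with steps of length $1/N$, also denoted by $f$. In an $\eta$-solution, $|f|=O(L)$.

To *assign* a set $U$ to $f$ is to give these arrays the positive and negative parts of the corresponding numbers for $1_U$. If $U$ is a union of $O(1)$ intervals, then only $O(1)$ coefficients of each level are nonzero, and the arrays are admissible.

The integrals of $f$ over $I_{v0}$ and $I_{v1}$ are $\frac12(\int_{I_v}f\pm h_v(f))$. Also, an interval is a union of $O(L)$ dyadic intervals and at most two parts of steps. Hence:

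(∗) *If a function with steps of length $1/N$ or $1/(2N)$ has mean and Haar coefficients $O(\eta)$, then its integral is $O(\eta)$ over each $I_v$ and $O(L\eta)$ over any interval.*

For $1\le j\le L$ let $T_j$ change the $j$th binary digit of a point or a word. It acts on functions by composition. The coefficient $h_v(T_jf)$ equals $h_v(f)$, $-h_v(f)$ or $h_{T_jv}(f)$ according as $|v|<j-1$, $|v|=j-1$ or $|v|\ge j$. Let $\Omega_j$ be the set of words of length at most $L$ whose $j$th letter is 0, and let $\Omega_0$ contain all words of length at most $L$. We call $I_v$ a *root interval* if $v\in\Omega_j$ and $|v|=j$.

The constraint $g\succeq_j0$ introduces new arrays $s,b$ of each level, with the equations

$$s_v=b_v+s_{v0}+s_{v1},\qquad h_v(g)=s_{v0}-s_{v1}\qquad(v\in\Omega_j,\ |v|<L).\tag{10}$$

For $j=0$ we add $\bar g=s_\emptyset$. For $j\ge1$ we add $\bar g=0$ and

$$h_v(g)=\begin{cases}0,&|v|<j-1,\\ 2s_{v0},&|v|=j-1,\\ -h_{T_jv}(g),&v\in\Omega_j,\ |v|<L.\end{cases}\tag{11}$$

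Below, $g$ will be a difference of two terms, each a function variable, its image under $T_j$, or a scalar. Then these equations consist of scalar constraints and $O(L)$ families; when $j\ge1$, the words of $\Omega_j$ are indexed by deleting their $j$th letter.

LEMMA 6. *Let $V$ be a union of $O(1)$ subintervals of one root interval.*

a. *Suppose that $g$ has the mean and coefficients of $1_V$ (if $j=0$) or of $1_V-1_{T_jV}$ (if $j\ge1$). Then $g\succeq_j0$ holds with admissible $s,b$.*

b. *In an $\eta$-solution of $g\succeq_j0$ we have $\int_Vg\ge-O(L\eta)$. If $j\ge1$ and $W=T_jW$ is a union of $O(1)$ intervals, then $\int_Wg=O(L\eta)$.*

PROOF. a. For $v\in\Omega_j$ put $s_v=0$ if $I_w\subseteq V$ for a proper prefix $w\in\Omega_j$ of $v$, and $s_v=|V\cap I_v|$ otherwise. Define $b_v$ by (10); it is either $0$ or $s_v$. Set all other entries to zero. The equations hold. If $s_v>0$, then either $I_v$ is the root interval containing $V$, or its parent contains an endpoint of $V$. So each level has $O(1)$ nonzero entries, each at most $2^{-|v|}$.

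b. Put $e_v=s_v-\int_{I_v}g$. For root intervals $e_v=O(\eta)$, by the added equations and (∗). By (10), both $e_{v0}$ and $e_{v1}$ equal $\frac12(e_v-b_v)+O(\eta)$. Since $b_v\ge0$, induction gives $e_v\le O(\eta)$ throughout $\Omega_j$. Since $s_v\ge0$, it follows that $\int_{I_v}g\ge-O(\eta)$. Decomposing $V$ as in (∗) proves the first claim.

By (11), $g+T_jg$ has mean zero and coefficients $O(\eta)$. As $2\int_Wg=\int_W(g+T_jg)$, the second claim follows from (∗). ∎

We next define the *merge* of two inputs $f',f''$, each a function variable or the constant 1. It uses new function variables $f_0,\dots,f_L$, and its output is $f_L$. The function $f_0$ represents $f'(2t)$ on $[0,\frac12)$ and $f''(2-2t)$ on $[\frac12,1)$. Accordingly we require

$$\bar f_0=\tfrac12(\bar f'+\bar f''),\qquad h_\emptyset(f_0)=\tfrac12(\bar f'-\bar f''),$$

$$h_{0v}(f_0)=\tfrac12h_v(f'),\qquad h_{1v}(f_0)=-\tfrac12h_{v^c}(f'')\qquad(|v|\le L-2),$$

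where $v^c$ is the complementary word. We also require

$$f_j-f_{j-1}\succeq_j0,\qquad f_j-T_jf_{j-1}\succeq_j0\qquad(1\le j\le L).\tag{12}$$

A merge contains $O(L^2)$ arrays and families. Its scalar constraints give $\bar f_L=\frac12(\bar f'+\bar f'')$.

LEMMA 7. *Let $c',c''\in[0,1]$ and $c=(c'+c'')/2$.*

a. *If $[0,c')$ and $[0,c'')$ are assigned to the inputs, the merge has a solution in which $[0,c)$ is assigned to the output.*

b. *In an $\eta$-solution,*

$$\int_0^cf_L\ge\tfrac12\int_0^{c'}f'+\tfrac12\int_0^{c''}f''-O(L^2\eta).$$

PROOF. Put $U_0=[0,c'/2)\cup[1-c''/2,1)$. Given $U=U_{j-1}$, let $H$ be the set of points whose $j$th digit is 0, and put

$$W=U\cap T_jU,\qquad V=(U\setminus T_jU)\cap H,\qquad V'=(T_jU\setminus U)\cap H .$$

Then $U$ is the disjoint union of $W$, $V$ and $T_jV'$. Define $U_j=W\cup V\cup V'$. Every $U_j$ has measure $c$.

We claim that $U_j$ consists of an initial run of dyadic intervals of length $2^{-j}$, together with an arc of the next one. Here an arc is a set that becomes an interval when the two ends are identified. This is true for $j=0$. For the inductive step, superpose the two halves of the interval containing the arc. If the arc fills at most half of that interval, its two parts are disjoint after superposition and form an arc. Otherwise they cover a half and overlap in an arc. This proves the claim.

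Consequently $W,V,V'$ are unions of $O(1)$ intervals, and $V,V'$ lie in one root interval. Moreover, $U_L$ differs from $[0,c)$ only by a rearrangement within one step of length $1/N$.

a. Assign $U_j$ to $f_j$. The two differences in (12) correspond to $1_{V'}-1_{T_jV'}$ and $1_V-1_{T_jV}$, so Lemma 6(a) applies. Assigning $U_L$ is the same as assigning $[0,c)$.

b. The difference between $f_0$ and the function it represents has mean zero and coefficients $O(\eta)$; the omitted coefficients of level $L$ are $O(1/N)$. By (∗),

$$\int_{U_0}f_0=\tfrac12\int_0^{c'}f'+\tfrac12\int_0^{c''}f''+O(L\eta).$$

By Lemma 6(b),

$$\int_{U_j}f_j-\int_{U_{j-1}}f_{j-1}=\int_{W\cup V}(f_j-f_{j-1})+\int_{V'}(f_j-T_jf_{j-1})\ge-O(L\eta).$$

Sum over $j$. Replacing $U_L$ by $[0,c)$ changes the last integral by $O(L/N)$ at most. ∎

We can now write down the system for a project with $D$ positive transition probabilities. Put $\sigma=\lceil\log_2(KN)\rceil$. Round $\alpha p_{ij}$ down to a multiple $\pi_{ij}$ of $2^{-\sigma}$, and put $\kappa_i=1-\sum_j\pi_{ij}$. Then

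$$\kappa_i-(1-\alpha)=\sum_j(\alpha p_{ij}-\pi_{ij})\le1/N.\tag{13}$$

Introduce a function variable $\xi_i$ for each state. For fixed $i$, expand $\kappa_i$ and the $\pi_{ij}$ in binary. Since they sum to 1, there is a full binary tree with one leaf at depth $e$ for each nonzero digit $2^{-e}$. Place $\xi_j$ at the leaves that come from $\pi_{ij}$, and the constant 1 at those that come from $\kappa_i$. Place a merge at each inner node, and let $\tilde\xi_i$ be the function at the root. The trees have depth at most $\sigma$ and contain $O(\sigma D)$ merges in all.

Let $(Q)$ be the system formed by these merges, the conditions (5), and, for all $i\in S$,

$$\tilde\xi_i-\xi_i\succeq_00,\qquad z_i-\xi_i\succeq_00,\qquad0\le z_i\le1,\tag{14}$$

$$\bar\xi_i=(1-\alpha)r_i+\alpha\sum_jp_{ij}\bar\xi_j.\tag{15}$$

LEMMA 8. a. *For every $r\in[0,1]^K$, the system $(Q)$ has a solution with $z=G(r)$.*

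b. *Every $\eta$-solution of $(Q)$ satisfies $z_k\ge G_k(r)-O(\sigma L^2\eta/(1-\alpha))$ for all $k$.*

PROOF. a. For $\lambda\in[0,1)$ let $F(\lambda)=\{i:G_i(r)>\lambda\}$ and $u=u^{F(\lambda)}$. Put $z_i=1_{F(\lambda)}(i)$ and assign $[0,u_i)$ to $\xi_i$. By Lemma 7(a) the merges can be solved with $[0,\tilde u_i)$ assigned to $\tilde\xi_i$, where

$$\tilde u_i=\kappa_i+\sum_j\pi_{ij}u_j\ge1-\alpha+\alpha\sum_jp_{ij}u_j\ge u_i .$$

Lemma 6(a) then gives (14). Thus all constraints except (15) hold. They remain true when we average these solutions over $\lambda$, and the average of $z_i$ is $G_i(r)$.

Take right derivatives in (2) and use Lemma 1(a). The vector $-y'(\lambda)$ satisfies the equations (3) that define $u^{F(\lambda)}$. Hence the average of $\bar\xi_i$ is $y_i(0)-y_i(1)$. Since $0\le G_i\le1$, we have $y_i(1)=0$ and $y_i(0)=\psi_i(0)$. This gives (15).

b. Fix $k$ and put $\lambda=z_k$. Define

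$$Y(f)=\max_{0\le c\le1}\int_0^c(f-\lambda),\qquad y_i=Y(\xi_i)\ge0 .$$

Applying Lemma 7(b) at each node of the tree for state $i$, we obtain

$$Y(\tilde\xi_i)\ge\kappa_i(1-\lambda)+\sum_j\pi_{ij}y_j-O(\sigma L^2\eta).$$

The mean of $\tilde\xi_i$ is $\kappa_i+\sum_j\pi_{ij}\bar\xi_j$. By (14) and Lemma 6(b), $\int_c^1\xi_i\le\int_c^1\tilde\xi_i+O(L\eta)$ for every $c$. Subtracting these integrals from the respective means, we find that

$$y_i\ge\bar\xi_i-\kappa_i\lambda+\sum_j\pi_{ij}(y_j-\bar\xi_j)-O(\sigma L^2\eta).$$

By (13), replacing $\pi_{ij}$ by $\alpha p_{ij}$ and $\kappa_i$ by $1-\alpha$ changes the right side by $O(L/N)$. Using (15), we conclude that for some $\delta=O(\sigma L^2\eta)$,

$$y_i\ge(1-\alpha)(r_i-\lambda)+\alpha\sum_jp_{ij}y_j-\delta,\qquad i\in S .$$

The constraint $z_k-\xi_k\succeq_00$ also gives $y_k\le\delta$, after increasing $\delta$ if necessary. Now replace $y_k$ by 0 and $\lambda$ by $\lambda+2\delta/(1-\alpha)$. The conditions of Lemma 1(b) hold, and therefore $G_k(r)\le z_k+2\delta/(1-\alpha)$. ∎

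THEOREM 2. *Let $0<\alpha<1$ and $0<\epsilon\le1$. Every project with $K$ states and $D$ positive transition probabilities has an $\epsilon$-program of size*

$$O\Big(D\,[(1-\alpha)\epsilon]^{-2/3}\,\Gamma^8\Big),\qquad\Gamma=\log_2\frac{2K}{(1-\alpha)\epsilon}.$$

PROOF. Apply Lemma 5 to $(Q)$. Here $n=O(\sigma DL^2)$, so $\log(nN)=O(\sigma)$. Since $L\le\sigma$, we have $\eta=O(\sigma^2/N)$, and the new system has size $O(D\sigma^4N^{2/3})$.

Its inequalities follow from those of $(Q)$, so Lemma 8(a) gives (i). By Lemmas 5 and 8(b), it satisfies (ii) with error $O(\sigma^5/((1-\alpha)N))$. Let $N$ be the least power of 8 exceeding $C\Gamma^5/((1-\alpha)\epsilon)$, with $C$ a sufficiently large constant. Then $\sigma=O(\Gamma+\log C)$, the error is at most $\epsilon$, and the size is as stated. ∎

REMARKS. Fix $\alpha$ and let $\epsilon\le\alpha^2(1-\alpha)/480$. Use Theorem 2 when $\epsilon\ge K^{-3/2}$, and the grouped program otherwise. With Theorem 1(c), this shows that the worst case size over projects with at most $2K$ transitions is $K\min\{K,\epsilon^{-2/3}\}$, up to powers of $\log K$. Accuracy $K^{-3/2}$ is thus already about as costly as exactness. In particular, the indices have no approximation of size $K\,\mathrm{polylog}(K/\epsilon)$, in contrast with the second-order cone (Ben-Tal and Nemirovski 2001).

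The quadratic bound also holds for one suitable objective. Let $K$ be divisible by 4. In the project of Theorem 1(a), use a path of $K/2$ states, $K/4$ states $k\in S_0$, and one new state $k'$ leading to each $k$. By Lemma 1(a), $G_{k'}\ge r_{k'}$, with equality exactly when $r_{k'}\ge G_k$. Suppose that a minimization program, with $r$ appearing linearly on its right side, has value $\sum_{k'}G_{k'}(r)$ for all $r$. Add the equation that sets its objective equal to $\sum_{k'}r_{k'}$. Then (i) and (ii) hold for $k\in S_0$, with $\epsilon=0$ and $z_k=r_{k'}$. The proof of Lemma 3 uses no other coordinates of $z$, so the program has at least $K^2/8$ inequalities.

All our bounds count inequalities, and we make no claim about running time. The lower bounds do not cover programs whose coefficients depend nonlinearly on $r$, or programs that violate (ii) and produce the indices only at the optimum of a specially chosen objective. We have not determined the best size of an approximate program when $P$ is dense, or of an exact program for a birth and death chain.
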